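# A Short Proof of the Cavity Equations for On-line Learning from Finite Training Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cavity equations of Luo and Wong for on-line learning with recycled examples are proved for Gaussian inputs of large dimension, finite times, and any learning force that is Lipschitz in the student activation. This covers the Hebbian and Adaline rules and Adatron classification, with weight decay and dynamical noise. For nonlinear rules, Dyson's equation is amended so as to retain the instants at which an example is learned. In an adaptively chosen basis, the input matrix converges to a fixed operator with two terms, which produce the cavity activation and the Onsager reaction. The equations then follow from Gronwall estimates and one Gaussian integration by parts. The Adaline solution and its critical learning rate are read off from the spectrum of the same operator.

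## I. Introduction

When every learning step uses a fresh example, on-line learning is described by closed differential equations for a few order parameters [1]. With a finite training set, the weights become correlated with examples that will be presented again, and the dynamics acquires a memory.

This problem was first solved for the Hebbian rule [2] and for linear networks [3]. Heimel and Coolen treated general rules by generating functionals [4]. Luo and Wong then gave a cavity theory [5]. In it, the activation of an example is a Gaussian *cavity activation* plus one reaction term for each occasion on which the example was learned. They obtained equations for the Green's function and the weight correlations, and solved them for the Adaline rule. Their derivation assumes linear response and self-averaging, and sums diagrams.

Rigorous results came later. Least squares was treated by martingale and random matrix methods [6]. Mean-field equations have been proved for gradient flow [7], for finitely many steps with extensive batches [8–10], and for a diffusion approximation of on-line learning [11].

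The closest work is that of Fan and Wang [12], who prove the Poisson-driven limit of the on-line process itself. Following Ref. [7], they discretize time and reduce the discrete process to approximate message passing. They then pass to continuous time by a contraction argument for the coupled correlation and response kernels. Their theorem allows non-Gaussian inputs, several hidden units and mini-batches, and gives almost sure convergence. It requires the force to be twice differentiable in both the student and teacher activations, which excludes sign outputs and the Adatron rule.

In this paper we take the limit of the input matrix first, independently of the learning rule. The finite and infinite networks then obey the same Lipschitz equation, and one estimate serves for both. Convergence is established before any Green's function is introduced. We need no message passing theorem, no discrete mean-field equations and no metric on covariance kernels. The only result taken from random matrix theory is a bound on the norm of a Gaussian matrix.

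Several ingredients are borrowed. Our basis combines the Bartlett and bidiagonal decompositions [13] with Gaussian conditioning [14]; related adaptive couplings appear in Ref. [15]. The splitting of a matrix product into a Gaussian part and a correction is familiar from tensor programs [16]. Fixed limit operators were used for deep linear networks in Ref. [17]. Chaintron, Chizat and Maass [18] describe residual networks by a Hilbert space dynamics and recover mean-field equations by integration by parts. We take time discretization from Refs. [7, 12], and the martingale treatment of least squares from Ref. [6].

Section II states the model and the theorem. Section III constructs the limit and derives the cavity equations. Section IV deduces the errors and the Adaline solution, and Sec. V concludes. Appendix A proves uniqueness, and Appendix B identifies the cavity activation in the finite network.

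## II. Formulation

The teacher is a unit vector $B\in\mathbb R^N$. The inputs $\xi^1,\dots,\xi^p$ are independent standard Gaussian vectors, and $\alpha_N=p/N\to\alpha\in(0,\infty)$. Let $y_\mu=B\cdot\xi^\mu$, and let $z_\mu$ be independent standard Gaussians. The output $\tilde y_\mu$ is a fixed measurable function of $(y_\mu,z_\mu)$, such as $\operatorname{sgn}(y_\mu+\varepsilon z_\mu)$ or $y_\mu+\varepsilon z_\mu$.

At times $t=0,1/N,2/N,\dots$ an example $\sigma(t)$ is drawn uniformly and independently, and

$$
J^N(t+\tfrac1N)=J^N(t)+\frac vN\Big[F\big(x^N_{\sigma(t)}(t),\tilde y_{\sigma(t)}\big)\xi^{\sigma(t)}-\lambda J^N(t)\Big]+\frac{\eta(t)}N. \tag{1}
$$

Here $x^N_\mu=J^N\cdot\xi^\mu$, $v>0$ and $\lambda\ge0$. The noise components $\eta_j(t)$ are independent centered Gaussians of variance $2T\ge0$, the normalization that matches the final formulas of Ref. [5]. The initial vector is deterministic, with $B\cdot J^N(0)=R_0$ and $|J^N(0)|^2=R_0^2+c_0$. Between steps we put $J^N(t)=J^N(\lceil Nt\rceil/N)$.

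We assume that the force is measurable and satisfies

$$
|F(x,\tilde y)-F(x',\tilde y)|\le L|x-x'|,\qquad \langle F(0,\tilde y)^2\rangle<\infty. \tag{2}
$$

We write $F'$ for $\partial_xF$ where it exists, and set $F'=0$ elsewhere. Time integrals from $s$ to $t$ run over $[s,t)$.

Consider continuous functions $R(t)$ and $C(t,s)$ such that $C(t,s)-R(t)R(s)$ is a covariance. Let $G(t,s)$ be continuous for $s\le t$ and zero for $s>t$. The *effective example* has four independent ingredients: standard Gaussians $y$ and $z$, a Poisson process $n$ of learning instants with rate $1/\alpha$, and a centered Gaussian process $h(t)-R(t)y$ with the above covariance. Its activation is

$$
x(t)=h(t)+v\int_0^tG(t,s)F(s)\,dn(s),\qquad F(s)\equiv F(x(s),\tilde y). \tag{3}
$$

This is a finite recursion over the learning instants. Its response to a bounded shift $w(t)$ of $h(t)$ is described by

$$
(Dw)(t)=w(t)+v\int_0^tG(t,s)F'(s)(Dw)(s)\,dn(s),\qquad (\Sigma w)(t)=\langle F'(t)(Dw)(t)\rangle. \tag{4}
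$$

The *cavity equations* are

$$
(\partial_t+v\lambda)G(t,s)=v\,[\Sigma G(\cdot,s)](t),\qquad G(s,s)=1, \tag{5}
$$

$$
(\partial_t+v\lambda)R(t)=v\langle yF(t)\rangle,\qquad R(0)=R_0, \tag{6}
$$

$$
(\partial_t+v\lambda)C(t,s)=v\langle x(s)F(t)\rangle_{\rm act}+2TG(s,t),\qquad C(0,s)=R_0R(s)+c_0G(s,0). \tag{7}
$$

They are understood in integrated form. The *active average* refers to an example that is learned at time $t$. Its precise meaning is

$$
\int_0^t\langle x(s)F(t')\rangle_{\rm act}\,dt'=\alpha\Big\langle x(s)\int_0^tF\,dn\Big\rangle .
$$

**Theorem.** *Assume (2). All limits are in probability as $N\to\infty$, at fixed times.*

*(a) Equations (5)–(7) have exactly one solution $(G,R,C)$ in the class above.*

*(b) We have $B\cdot J^N(t)\to R(t)$ and $J^N(t)\cdot J^N(s)\to C(t,s)$. The real examples can be coupled to $p$ independent effective examples, with the same $(y_\mu,z_\mu)$, so that*

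$$
\frac1p\sum_\mu\big[x^N_\mu(t)-x_\mu(t)\big]^2\to0 .
$$

*For each $r$ and uniformly random $\mu$, the $r$th learning instants of the real and effective example differ by $o(1)$. So do their activations at these instants.*

*(c) Let $J^{\setminus\mu}$ follow Eq. (1) with the force of example $\mu$ set to zero. Then, for each $\mu$,*

$$
x^N_\mu(t)-\xi^\mu\cdot J^{\setminus\mu}(t)-v\!\!\sum_{s<t:\ \sigma(s)=\mu}\!\!G(t,s)F(x^N_\mu(s),\tilde y_\mu)\to0. \tag{8}
$$

By (b) and the law of large numbers, the empirical joint distribution of outputs, learning instants and activations converges to that of the effective example.

Equations (3), (6) and (7) are those of Ref. [5], with the noise term and initial conditions made explicit. Dyson's equation needs an amendment. In Ref. [5] it has the mean rate $ds/\alpha$ in place of $dn(s)$, and the outer factor $F'$ is taken at the earlier time. For constant $F'$, the only case solved there, averaging Eq. (4) gives exactly that version. For nonlinear rules $F'$ is correlated with the earlier learning instants, and the version we prove is Eq. (4). Reference [12] also defines the response by a stochastic equation on test paths. The finite-$N$ response matrix $G_{jk}$, an intermediate object in Ref. [5], is neither used nor studied here.

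## III. The Operator Method

### A. The limit of the input matrix

Let $X$ be the $p\times N$ matrix with rows $\xi^\mu$. We give $\mathbb R^p$ the norm $\|\phi\|^2=p^{-1}\sum_\mu\phi_\mu^2$, and put $A_N=X$, so that $A_N^*=X^{\mathsf T}/p$. The largest singular value of $X$ exceeds $\sqrt N+\sqrt p+r$ with probability at most $e^{-r^2/2}$ [19]. Hence $\|A_N\|$ is bounded by a constant with probability tending to one.

A limiting example is a point $\omega=(z,u,n,(g_k)_{k\in\mathbb Z})$ with independent components. The $g_k$ are standard Gaussians, and $y=g_0$. The mark $u$ is uniform on $[0,1]$ and is needed only in Appendix B. Let $\mathcal E$ be the space of square-integrable functions of $\omega$. The limiting weight space is

$$
\mathcal H=\mathcal H_0\oplus\mathcal E,\qquad \mathcal H_0=\mathbb R^2\oplus L^2(\mathbb R_+).
$$

In $\mathcal H_0$ we place the teacher $B=(1,0,0)$ and the drive

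$$
\beta(t)=\big(R_0,\sqrt{c_0},\sqrt{2T}\,1_{[0,t]}\big).
$$

The drive represents $\beta^N(t)=J^N(0)+N^{-1}\sum_{s<t}\eta(s)$.

Choose an orthonormal basis $(e_k)_{k\le0}$ of $\mathcal H_0$ with $e_0=B$ and $e_{-1}=(0,1,0)$. Choose an orthonormal basis $(e_k)_{k\ge1}$ of $\mathcal E$ such that

$$
e_k\text{ depends only on }z,\ u,\ n\text{ and the }g_j\text{ with }|j|<k. \tag{9}
$$

To see that this is possible, note that the subspaces defined by (9) are infinite-dimensional and increasing, with dense union. Take $f_k$ in the $k$th subspace so that the $f_k$ have dense span. Then choose $e_k$ in that subspace successively, with $f_k\in\operatorname{span}(e_1,\dots,e_k)$.

Let $U:\mathcal H\to\mathcal E$ be the isometry $Ue_k=g_k$, and let $V$ be the projection onto $\mathcal E$. The limit of the input matrix will be

$$
A=U+\alpha^{-1/2}V. \tag{10}
$$

The variables $Uw$ are jointly Gaussian with covariance $w\cdot w'$, and will be the cavity activations. The second term will be the reaction.

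Put $m=\lfloor\sqrt N\rfloor$. Given independent copies $\omega_1,\dots,\omega_p$ of $\omega$ and orthonormal vectors $e^N_k\in\mathbb R^N$, $|k|\le m$, we write

$$
w^N\approx w\quad\text{if}\quad\Big|w^N-\sum_{|k|\le m}(w\cdot e_k)e^N_k\Big|\to0,
$$

$$
\phi^N\approx\phi\quad\text{if}\quad\frac1p\sum_\mu\big[\phi^N_\mu-\phi(\omega_\mu)\big]^2\to0 .
$$

The first relation compares $\mathbb R^N$ with $\mathcal H$, and the second compares $\mathbb R^p$ with $\mathcal E$. Both are linear and imply convergence of inner products, the second by the law of large numbers.

**Lemma 1.** *The $\omega_\mu$ and $e^N_k$ can be constructed together with the model, without reference to $F$, so that $e_0^N=B$, $(y,z)(\omega_\mu)=(y_\mu,z_\mu)$, and the following hold.*

*(i) The $r$th learning instant of example $\mu$ and the $r$th point of $n(\omega_\mu)$ differ by $o(1)$.*

*(ii) $\beta^N(t)\approx\beta(t)$.*

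*(iii) If $w^N\approx w$, then $A_Nw^N\approx Aw$. If $\phi^N\approx\phi$, then $A_N^*\phi^N\approx A^*\phi$.*

*Proof.* Draw the $(z_\mu,u_\mu,n_\mu)$ independently of $X$ and the dynamical noise. Let $\sigma(k/N)$ be the owner of the $(k+1)$th point in the superposition of the $n_\mu$. The owners are independent and uniform. The superposition has rate $p/\alpha$, so this point lies at $k/N+o(1)$, uniformly for bounded $k/N$. This gives (i).

Write $\beta^N(t)=J^N(0)+\sqrt{2T/N}\,W(\lceil Nt\rceil/N)$, where $W$ is a Brownian motion in $\mathbb R^N$. Obtain $e^N_0,\dots,e^N_{-m}$ by Gram–Schmidt from $B$, $J^N(0)$ and the vectors $N^{-1/2}\int e_{-k}\,dW$, $2\le k\le m$. Here and below, a degenerate Gram–Schmidt step is completed by any fixed rule. The law of large numbers gives $\beta^N(t)\cdot e^N_k\to\beta(t)\cdot e_k$ for each $k\le0$, and $|\beta^N(t)|\to|\beta(t)|$. This gives (ii).

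We next construct the vectors $\mathbf g_k=(g_k(\omega_\mu))_\mu$ by revealing $X$ gradually. For $-m\le k\le0$, reveal $\mathbf g_k=Xe^N_k$. Then perform the following steps for $k=1,\dots,m$.

1. By (9), the vector $(e_k(\omega_\mu))_\mu$ is already known. Orthonormalize it against $q_1,\dots,q_{k-1}$ in the Euclidean norm, and call the result $q_k$.
2. Reveal the component of $X^{\mathsf T}q_k$ orthogonal to the earlier $e^N_j$. Write it as $\chi_ke^N_k$, with $\chi_k>0$ and $|e^N_k|=1$.
3. Reveal the component of $Xe^N_k$ orthogonal to $q_1,\dots,q_k$. Add an independent standard Gaussian vector in the span of $q_1,\dots,q_k$, and call the sum $\mathbf g_k$.

Steps 2 and 3 each expose one row or column of the unrevealed block of $X$, in a direction that is already known. By rotation invariance, the exposed vector and the remaining block are independent standard Gaussians, given the past. Thus $\chi_k^2$ is chi-square with $N-m-k$ degrees of freedom, and $\mathbf g_k$ is standard Gaussian and independent of the past. Taking fresh Gaussians for $|k|>m$ makes the $\omega_\mu$ independent copies of $\omega$.

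By step 2, $X^{\mathsf T}q_j\in\operatorname{span}(e^N_{-m},\dots,e^N_j)$, so $q_j\cdot Xe^N_k=0$ for $j<k$. If $\Pi_k$ projects onto the span of $q_1,\dots,q_k$, we therefore have

$$
Xe^N_k=(1-\Pi_k)\mathbf g_k+\chi_kq_k. \tag{11}
$$

Fix $k\ge1$. Since $e_1,\dots,e_k$ are orthonormal, the law of large numbers gives $\sqrt p\,q_k\approx e_k$. Also $\chi_k/\sqrt p\to\alpha^{-1/2}$, and $\|\Pi_k\mathbf g_k\|^2$ has mean $k/p$. Hence $A_Ne^N_k\approx Ae_k$. For $k\le0$ this relation holds by construction.

The coefficient of $A_N^*(\sqrt p\,q_k)$ along $e^N_j$ is the inner product of $A_Ne^N_j$ with $\sqrt p\,q_k$. For $-k<j\le k$ it converges to $e_j\cdot A^*e_k$. For $j\le-k$, the vector $\mathbf g_j$ is independent of $q_k$, so these coefficients have total mean square at most $m/p$. There are no other components. By (9), $A^*e_k$ has components only for $-k<j\le k$. Hence $A_N^*(\sqrt p\,q_k)\approx A^*e_k$.

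Linearity, density and the bound on $\|A_N\|$ now give (iii). ∎

### B. The dynamics of the weights

Summing Eq. (1) gives

$$
J(t)=\beta(t)-v\lambda\int_0^tJ\,d\tau+v\alpha A^*\int_0^tF(AJ(s),\tilde y)\,dn(s). \tag{12}
$$

For the finite network, $J,\beta,\alpha,A$ carry the index $N$, the measure $\tau$ has mass $1/N$ at each step, and $n$ counts the learning instants of each example. For the infinite network we use *the same equation* in $\mathcal H$, with $d\tau=ds$.

We first specify causality in $\mathcal H$. Let $\mathcal H_t$ be the smallest closed subspace that contains $\mathcal H_0$ and all square-integrable functions of

$$
z,\quad u,\quad n|_{[0,t)},\quad (Uw)_{w\in\mathcal H_t}.
$$

By minimality, $\mathcal H_t=\mathcal H_0\oplus\mathcal E_t$, where $\mathcal E_t$ is the space of these functions. Thus $A\mathcal H_t\subset\mathcal E_t$. If $e\perp\mathcal H_t$, then $Ue$ is independent of the listed variables, so $A^*\mathcal E_t\subset\mathcal H_t$. A continuous curve is called *adapted* if $J(t)\in\mathcal H_t$ for all $t$. Then $AJ(t)$ does not depend on the future of $n$, and we use its predictable version.

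Fix a horizon $t_*$. Constants $K$ may depend on $t_*$, but not on $N$ or the mesh $\delta$ below. In estimates for the finite network, we condition on a training set with $\|A_N\|\le K$ and $\|F(0,\tilde y)\|\le K$, an event whose probability tends to one. Norms then include a root mean square over $\sigma$ and $\eta$.

In both networks, $dn-d\tau/\alpha$ is a martingale increment of variance at most $d\tau/\alpha$. Orthogonality of increments and Cauchy–Schwarz give, for predictable $f$,

$$
\Big\|\int_s^tf\,dn\Big\|^2\le K\int_s^t\|f\|^2d\tau. \tag{13}
$$

**Lemma 2.** *In $\mathcal H$, Eq. (12) has a unique adapted solution $J$, and $J^N(t)\approx J(t)$ for every $t$.*

*Proof.* The right side $\mathcal PJ$ of Eq. (12) preserves adapted curves. By (2) and (13),

$$
|\mathcal PJ(t)-\mathcal P\tilde J(t)|^2\le K\int_0^t|J-\tilde J|^2d\tau. \tag{14}
$$

Picard iteration gives existence and uniqueness. In both networks Gronwall's inequality gives $|J(t)|\le K$, and then (13) gives

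$$
|J(t)-J(s)|^2\le K\,\tau[s,t). \tag{15}
$$

Divide time into cells $I_i=[i\delta,(i+1)\delta)$, with $\delta\ge1/N$. Let $\theta_i$ indicate that the example is learned during $I_i$. In both networks, define $J_0=\beta(0)$ and

$$
J_{i+1}=J_i+\beta((i+1)\delta)-\beta(i\delta)-v\lambda\,\tau(I_i)J_i+v\alpha A^*\big[F(AJ_i,\tilde y)\,\theta_i\big].
$$

The square bracket is the integral over $I_i$ of $F(AJ_i,\tilde y)\,1\{n[i\delta,s)=0\}$ against $dn(s)$. The indicator vanishes with probability at most $K\delta$, independently of the history before $i\delta$. Put $\Delta_i=|J(i\delta)-J_i|$. By (15), this integrand differs from $F(AJ(s),\tilde y)$ by at most $K(\sqrt\delta+\Delta_i)$ in norm. So (13) gives

$$
\Delta_i^2\le K\delta+K\delta\sum_{j<i}\Delta_j^2,\qquad\text{and hence}\qquad\Delta_i^2\le K\delta. \tag{16}
$$

For fixed $\delta$, we show by induction that $J^N_i\approx J_i$, starting from Lemma 1(ii). Given this relation, Lemma 1(iii) and (2) yield $F(A_NJ_i^N,\tilde y)\approx F(AJ_i,\tilde y)$, because the outputs are identical. By Lemma 1(i), the two versions of $\theta_i$ disagree at a given example with probability $o(1)$. Since $F(AJ_i,\tilde y)^2$ is integrable, the relation survives multiplication by $\theta_i$. Lemma 1(ii) and (iii) complete the step.

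Letting $N\to\infty$ and then $\delta\to0$, the claim follows from (15) and (16). ∎

From now on put

$$
R(t)=B\cdot J(t),\qquad C(t,s)=J(t)\cdot J(s),\qquad h=UJ,\qquad x=AJ .
$$

Then $h$ has the Gaussian law required in Sec. II. Lemmas 1 and 2 give the convergence of the correlations, and $x^N(t)\approx x(t)$.

The activations at the learning instants converge as well. By (15), in both networks the mean of

$$
\sum_i\int_{I_i}|x(s)-x(i\delta)|^2\,dn(s)
$$

up to the horizon is at most $K\delta$. The $r$th instants of a real example and of its copy lie in the same cell with probability tending to one, and their activations at the grid times differ by $o(1)$. Let $\delta\to0$. This proves part (b), once we show that $x$ obeys the cavity equations.

### C. The Green's functions

Let $w^\perp$ denote the component of $w$ orthogonal to $B$. The operators in Eq. (4) act equally on $\mathcal H$-valued functions. For bounded $G$, Gronwall's inequality applied to $\langle|Dw|\rangle$ gives

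$$
|(\Sigma w)(t)|\le K\Big(|w(t)|+\int_0^t|w(s)|\,ds\Big). \tag{17}
$$

**Lemma 3.** *For any adapted curve $J$ and any continuous kernel $G$, let $x_G$ solve Eq. (3) with $h=UJ$. Let $F_G$ be its force and $\Sigma_G$ the corresponding operator (4). Then*

$$
U^*F_G(t)=\langle yF_G(t)\rangle B+(\Sigma_GJ^\perp)(t). \tag{18}
$$

*Proof.* The component along $B$ follows from $UB=y$. For a unit vector $e\perp B$, put $g=Ue$ and $w=e\cdot J$. Then $g$ is independent of $(h-gw,y,z,n)$. With these fixed, $F_G(t)$ is a Lipschitz function of $g$. Differentiating the finite recursion (3) shows that its derivative is $F_G'(t)(Dw)(t)$ almost everywhere. The chain rule applies because a Lipschitz function on $\mathbb R$ has zero derivative almost everywhere on the preimage of a null set [20]. Gaussian integration by parts gives $\langle gF_G(t)\rangle=(\Sigma_Gw)(t)$. ∎

We return to the solution $J$ of Lemma 2, with force $F(t)=F(x(t),\tilde y)$. The martingale

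$$
M(t)=\int_0^tF(s)\,\big[dn(s)-ds/\alpha\big]
$$

has mean zero given all the $g_k$, so $U^*M(t)=0$. Equation (12) therefore reads

$$
J(t)=R_0B+Z(t)+v\int_0^t(U^*F-\lambda J)\,ds,\qquad Z(t)=\beta(t)^\perp+v\sqrt\alpha\int_0^tF\,dn. \tag{19}
$$

The curve $Z$ collects the stimuli received by the weights. For a kernel $G$, define

$$
(G*Z)(t)=\Big(0,\sqrt{c_0}\,G(t,0),\sqrt{2T}\,G(t,\cdot)\Big)\oplus v\sqrt\alpha\int_0^tG(t,s)F(s)\,dn(s). \tag{20}
$$

**Lemma 4.** *There is a continuous $G$ such that $J^\perp=G*Z$ and Eqs. (3) and (5) hold.*

*Proof.* Dyson's equation is $G=\Psi G$, where

$$
\Psi G(t,s)=1+v\int_s^t\big[(\Sigma_G-\lambda)G(\cdot,s)\big](t')\,dt' .
$$

Expression (20) is a bounded linear function of $G(t,\cdot)\in L^2(\delta_0+ds)$. It commutes with integrals and with $\Sigma_G$, so

$$
(\Psi G)*Z=Z+v\int_0^{\,\cdot}(\Sigma_G-\lambda)(G*Z)\,dt'. \tag{21}
$$

*The iterates are bounded and equicontinuous.* Put $\Gamma=v(\lambda+Le^{vLt_*/\alpha})$, and suppose that $|G(t,s)|\le e^{\Gamma(t-s)}$. Induction over the learning instants gives

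$$
|[DG(\cdot,s)](t)|\le e^{\Gamma(t-s)}(1+vL)^{n[0,t)}.
$$

The last factor has mean $e^{vLt/\alpha}$. Hence $|\partial_t\Psi G|\le\Gamma e^{\Gamma(t-s)}$, and $\Psi G$ obeys the same bound as $G$. The constants below are uniform over such kernels. For $s,s'\le t$, (17) gives

$$
|\Psi G(t,s)-\Psi G(t,s')|\le K\int_0^t|G(t',s)-G(t',s')|\,dt' .
$$

So $\Psi$ also preserves the bound $|G(t,s)-G(t,s')|\le Ke^{\Gamma t_*+Kt}|s-s'|$. By Arzelà–Ascoli, the iterates $\Psi^k1$ have a uniform limit point $G_*$.

*Iteration reduces the error.* Let $d_G(t)=\sup_{s\le t}|J^\perp(s)-(G*Z)(s)|$. By (10) and (20), $x=AJ$ satisfies Eq. (3) up to an error of norm at most $\alpha^{-1/2}d_G(t)$. By (13) and Gronwall's inequality,

$$
\|x(t)-x_G(t)\|\le Kd_G(t). \tag{22}
$$

Lemma 3 and (17) then show that $(U^*F)^\perp$ differs from $\Sigma_G(G*Z)$ by at most $Kd_G(t)$. Comparing (19) with (21) gives

$$
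d_{\Psi G}(t)\le K\int_0^td_G(s)\,ds. \tag{23}
$$

Thus the error of $\Psi^k1$ is $O(K^k/k!)$, and $d_{G_*}=0$.

*A fixed point.* By (23), every iterate $G=\Psi^kG_*$ has zero error. By (22), they all have $x_G=x$, and hence the same process $F'$. For two bounded kernels with the same $F'$, subtracting their equations (4) and applying Gronwall's inequality gives

$$
|\Psi G-\Psi\tilde G|_t\le K\int_0^t|G-\tilde G|_{t'}\,dt', \tag{24}
$$

where $|\cdot|_t$ is the supremum over time arguments up to $t$. So $\Psi^kG_*$ converges uniformly to a kernel $G$. This kernel has $d_G=0$ and $x_G=x$, and (24) gives $\Psi G=G$. ∎

### D. The student-teacher correlation and the autocorrelation

The inner product of Eq. (19) with $B$ is Eq. (6). The inner product of Eq. (12) with $J(s)$ is

$$
C(t,s)=\beta(t)\cdot J(s)-v\lambda\int_0^tC(t',s)\,dt'+v\alpha\Big\langle x(s)\int_0^tF\,dn\Big\rangle .
$$

By Lemma 4 and (20),

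$$
\beta(t)\cdot J(s)=R_0R(s)+c_0G(s,0)+2T\int_0^tG(s,t')\,dt' .
$$

Together these give Eq. (7). We have proved existence and part (b) on $[0,t_*]$. Appendix A proves uniqueness on every such interval, so the solutions for different horizons agree. Appendix B proves part (c).

## IV. Results and Discussions

### A. The training and generalization errors

By part (b), the generalization error in classification converges to

$$
E_g(t)=\frac1\pi\arccos\frac{R(t)}{\sqrt{C(t,t)}}
$$

whenever $C(t,t)>0$. The training error converges to $E_t(t)=\Pr[\tilde yx(t)<0]$, provided that $x(t)\ne0$ almost surely. We check this condition for $t>0$ and $F(0,\pm1)\ne0$, which includes the Hebbian rule, the Adaline rule and the Adatron rule with positive stability.

If $\langle F^2(t)\rangle=0$, the condition is immediate. Otherwise, write Eq. (12) as

$$
J(t)=\beta(t)+v\sqrt\alpha\,M(t)+v\int_0^t(A^*F-\lambda J)\,ds. \tag{25}
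$$

The increment $M(t)-M(s)$ is orthogonal to $\mathcal H_s$ and has squared norm $\alpha^{-1}\int_s^t\langle F^2\rangle$. For $s$ near $t$ it dominates the drift, which is $O(t-s)$. Hence $J(t)\notin\mathcal H_s$ for every $s<t$. Given the learning instants, $h(t)$ therefore has a nondegenerate Gaussian component independent of the reaction term in Eq. (3). So $x(t)$ has a density.

### B. The Adaline rule

Let $F=\tilde y-x$, $a=\langle y\tilde y\rangle$ and $b=\langle\tilde y^2\rangle\in(0,\infty)$. For a relaxation rate $\gamma$, write

$$
\bar\gamma=\gamma-v\lambda,\qquad \Phi_t=\int_0^te^{-\gamma s}ds,\qquad \nu=\bar\gamma\Big[a^2\bar\gamma+(b-a^2)\frac v\alpha\Big].
$$

With $\gamma_\pm=v\lambda+v(1\pm\alpha^{-1/2})^2$, the density of states is

$$
d\rho=(1-\alpha)_+\,\delta_{v\lambda}+\frac{\alpha\sqrt{(\gamma_+-\gamma)(\gamma-\gamma_-)}}{2\pi v\bar\gamma}\,1_{[\gamma_-,\gamma_+]}\,d\gamma .
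$$

**Corollary.** *For the Adaline rule with $J^N(0)=0$,*

$$
G(t,s)=\int e^{-\gamma(t-s)}d\rho\quad(s\le t),\qquad R(t)=a\int\bar\gamma\,\Phi_t\,d\rho,\qquad C(t,s)=\int Q(t,s)\,d\rho,
$$

$$
\langle F(t)F(s)\rangle=b+\frac1v\int\big[\bar\gamma\,Q(t,s)-\nu(\Phi_t+\Phi_s)\big]d\rho, \tag{26}
$$

*where*

$$
Q(t,s)=\nu\,\Phi_t\Phi_s+\int_0^{\min(t,s)}e^{-\gamma(t+s-2t')}\big[v\bar\gamma\langle F^2(t')\rangle+2T\big]dt' .
$$

*The critical learning rate is*

$$
v_c=\frac4{2-\lambda\big[1+\alpha+\alpha\lambda-\sqrt{(1+\alpha+\alpha\lambda)^2-4\alpha}\,\big]} .
$$

*For $v>v_c$, both $\langle F^2(t)\rangle$ and $C(t,t)$ are unbounded. For $v<v_c$,*

$$
\lim_{t\to\infty}\langle F^2(t)\rangle=\frac{f_\infty}{1-v/v_c},\qquad f_\infty=b+\frac1v\int_{\bar\gamma>0}\Big[\frac{T\bar\gamma}\gamma-\frac{\nu(\gamma+v\lambda)}{\gamma^2}\Big]d\rho .
$$

*Proof.* Put $H=v\lambda+vA^*A$ and $\phi=\tilde y-ay$. Since $y=AB$ and $U^*\phi=0$, we have $vA^*\tilde y=a(H-v\lambda)B+v\alpha^{-1/2}\phi$. Variation of constants in Eq. (25) gives

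$$
J(t)=\int_0^te^{-H(t-s)}\big[vA^*\tilde y\,ds+d\beta(s)+v\sqrt\alpha\,dM(s)\big]. \tag{27}
$$

The vectors $B$ and $\phi$ and the increments of $\beta$ and $M$ are mutually orthogonal. They are also orthogonal to the range of $U$. For any two vectors orthogonal to that range, $U^jw\cdot U^kw'=\delta_{jk}\,w\cdot w'$. Moreover, by (10),

$$
A^*A=1+V/\alpha+\alpha^{-1/2}(U+U^*).
$$

So the chains $w,Uw,U^2w,\dots$ generated by our vectors span mutually orthogonal invariant subspaces. On each chain $A^*A$ is tridiagonal, with off-diagonal entries $\alpha^{-1/2}$. The diagonal entries are $1+1/\alpha$, except that the first is $1$ when $w\in\mathcal H_0$.

For a unit starting vector, denote $w\cdot(A^*A+\zeta)^{-1}w$ by $S_0(\zeta)$ if $w\in\mathcal H_0$, and by $S_1(\zeta)$ if $w\in\mathcal E$. Eliminating all but the first row and column gives

$$
1/S_1=1+1/\alpha+\zeta-S_1/\alpha,\qquad 1/S_0=1+\zeta-S_1/\alpha .
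$$

Hence

$$
S_1=1-\zeta S_0=\tfrac12\Big[1+\alpha+\alpha\zeta-\sqrt{(1+\alpha+\alpha\zeta)^2-4\alpha}\Big].
$$

This is the transform of a semicircle law. It follows that the spectral measure of $H$ is $d\rho$ for $w\in\mathcal H_0$, and $\bar\gamma\,d\rho/v$ for $w\in\mathcal E$.

The three sources in Eq. (27) therefore have spectral measures

$$
\nu\,d\rho,\qquad 2T\,ds\,d\rho,\qquad v\bar\gamma\langle F^2(s)\rangle\,ds\,d\rho,
$$

and there are no cross terms. Taking inner products gives $R$ and $C$, and expanding $F=\tilde y-AJ$ gives Eq. (26).

For $F'=-1$, Dyson's equation is invariant under time translation and does not involve $J(0)$. By (24) its solution is unique, so $G(t,s)=G(t-s,0)$. To compute it, take $J(0)=e_{-1}$, which adds $e^{-Ht}e_{-1}$ to Eq. (27). Lemma 4 gives $G(t,0)=e_{-1}\cdot J(t)=\int e^{-\gamma t}d\rho$.

At equal times, Eq. (26) is the renewal equation

$$
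\langle F^2(t)\rangle=f(t)+\int_0^tk(t-s)\langle F^2(s)\rangle\,ds,\qquad k(t)=\int\bar\gamma^2e^{-2\gamma t}d\rho .
$$

Here $f\ge0$ is the value of $\|\tilde y-AJ\|^2$ with the $dM$ term of Eq. (27) omitted. We have $f(0)=b$, and $f(t)\to f_\infty$ by dominated convergence, because $\bar\gamma\Phi_t\le1$. The kernel has total mass

$$
\int_0^\infty k\,dt=\frac v2\big[1-\lambda S_1(\lambda)\big]=\frac v{v_c}.
$$

For $v<v_c$, the Neumann series converges uniformly and gives the stated limit. If $\langle F^2\rangle$ is bounded, the Laplace transforms satisfy $(1-\hat k)\widehat{\langle F^2\rangle}=\hat f>0$ at all positive arguments, which forces $v\le v_c$. Finally, $\|F(t)\|\le\sqrt b+\|A\|\sqrt{C(t,t)}$, so $C(t,t)$ is unbounded whenever $\langle F^2\rangle$ is. ∎

These are the Adaline formulas of Ref. [5]. For regression, note that $a=\langle y\tilde y\rangle=1$, where $\sqrt{1+\varepsilon^2}$ is printed.

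## V. Conclusion

We have proved the cavity description of on-line learning for Gaussian inputs and Lipschitz forces, with Dyson's equation in the form (4)–(5). The main step is Eq. (11). In a suitable basis, a column of the input matrix is a Gaussian vector plus one large diagonal entry. These two parts become the cavity activation and the Onsager reaction, so linear response and self-averaging need not be assumed.

The argument relies on rotation invariance and gives no rate of convergence. The stationary results take $N\to\infty$ before $t\to\infty$, and we do not address the interchange of these limits.

## Appendix A: Uniqueness of the solution

Let $(G,R,C)$ be any solution of Eqs. (5)–(7) on $[0,t_*]$. We show that it comes from a solution of Eq. (12).

Let $\mathcal C$ be the set of adapted curves with $B\cdot J=R$ and $J(t)\cdot J(s)=C(t,s)$. It is closed under uniform convergence. It is also nonempty, because the continuous covariance $C(t,s)-R(t)R(s)$ is the Gram kernel of a continuous curve in $L^2(\mathbb R_+)\subset\mathcal H_0$.

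For $J\in\mathcal C$, solving Eq. (3) with $h=UJ$ realizes the effective example $x$ of the given solution. Form $Z$ from its force as in (19), and put

$$
Y=G*Z,\qquad \mathcal TJ=RB+Y .
$$

The curve $\mathcal TJ$ is adapted. By (5) and (21),

$$
Y(t)=Z(t)+v\int_0^t(\Sigma-\lambda)Y\,dt'. \tag{A1}
$$

Fix $s$, and put $c(t)=C(t,s)-R(t)R(s)$. Equations (20) and (18) give, respectively,

$$
Z(t)\cdot Y(s)=c_0G(s,0)+2T\int_0^tG(s,t')\,dt'+v\alpha\Big\langle[x(s)-h(s)]\int_0^tF\,dn\Big\rangle,
$$

$$
\alpha\Big\langle h(s)\int_0^tF\,dn\Big\rangle=\int_0^t\big[R(s)\langle yF\rangle+\Sigma c\big]dt' .
$$

Subtracting $R(s)$ times Eq. (6) from Eq. (7) therefore yields

$$
c(t)=Z(t)\cdot Y(s)+v\int_0^t(\Sigma-\lambda)c\,dt' .
$$

By (A1), $Y(t)\cdot Y(s)$ solves the same linear equation. The two agree by (17) and Gronwall's inequality. Thus $\mathcal T$ maps $\mathcal C$ into itself.

Applying (13) and Gronwall's inequality to Eq. (3) shows that $\mathcal T$ satisfies estimate (14). It therefore has a fixed point $J\in\mathcal C$. For this curve $J^\perp=G*Z$, so $AJ=x$. Equations (A1), (6) and (18) then give Eq. (19), which is Eq. (12).

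Hence $J$ is the unique solution of Lemma 2. This determines $R$, $C$ and the process $F'$, and (24) then determines $G$. ∎

## Appendix B: The cavity activation of a real example

By symmetry we may take $\mu$ uniformly random. Let $\mathcal R_\mu$ be the left side of Eq. (8). By part (b) and Eq. (3),

$$
\mathcal R_\mu=(UJ(t))(\omega_\mu)-\xi^\mu\cdot J^{\setminus\mu}(t)+o(1). \tag{B1}
$$

We compare both terms with a network that omits a small fraction $\epsilon$ of the examples. Let $J^N_\epsilon$ and $J_\epsilon$ be the finite and infinite networks with force $F\,1\{u>\epsilon\}$. Section III applies to this force without change, using the same coupling.

By (13), (14) and Gronwall's inequality, $\Delta_\epsilon=|J_\epsilon(t)-J(t)|$ tends to zero with $\epsilon$. The same estimates bound the mean square of $|J^{\setminus\mu}(t)-J^N(t)|$, averaged over $\mu$, by $K/p$. Lemma 2 therefore gives

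$$
|J^N_\epsilon(t)-J^{\setminus\mu}(t)|\to\Delta_\epsilon .
$$

Now condition on $u_\mu\le\epsilon$. This event has fixed positive probability, so limits in probability are preserved. Three facts follow.

1. Both $J^N_\epsilon$ and $J^{\setminus\mu}$ are independent of $\xi^\mu$. Hence $\xi^\mu\cdot[J^N_\epsilon(t)-J^{\setminus\mu}(t)]$ is asymptotically centered Gaussian with variance $\Delta_\epsilon^2$.
2. The reaction term in Eq. (3) vanishes for an omitted example. Hence $\xi^\mu\cdot J^N_\epsilon(t)-(UJ_\epsilon(t))(\omega_\mu)\to0$.
3. The variable $U[J_\epsilon(t)-J(t)]$ is independent of $u$, and is centered Gaussian with variance $\Delta_\epsilon^2$.

Inserting these in (B1) gives, for every $r>0$,

$$
\limsup_{N\to\infty}\Pr\big[\,|\mathcal R_\mu|>r\;\big|\;u_\mu\le\epsilon\,\big]\le K\Delta_\epsilon^2/r^2 .
$$

But $\mathcal R_\mu$ is a function of the original model alone, which is independent of the marks $u$. The conditioning can thus be dropped, and $\epsilon\to0$ proves Eq. (8). ∎

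## References

[1] D. Saad and S. A. Solla, Phys. Rev. Lett. **74**, 4337 (1995).

[2] H. C. Rae, P. Sollich and A. C. C. Coolen, arXiv:cond-mat/9811231.

[3] P. Sollich and D. Barber, Europhys. Lett. **38**, 477 (1997).

[4] J. A. F. Heimel and A. C. C. Coolen, arXiv:cond-mat/0102272.

[5] P. Luo and K. Y. M. Wong, *Dynamical and stationary properties of on-line learning from finite training sets*, arXiv:cond-mat/0208578.

[6] C. Paquette, K. Lee, F. Pedregosa and E. Paquette, arXiv:2102.04396; C. Paquette, E. Paquette, B. Adlam and J. Pennington, arXiv:2205.07069.

[7] M. Celentano, C. Cheng and A. Montanari, arXiv:2112.07572.

[8] C. Gerbelot, E. Troiani, F. Mignacco, F. Krzakala and L. Zdeborová, arXiv:2210.06591.

[9] Y. Dandi, D. Gamarnik, F. Pernice and L. Zdeborová, arXiv:2603.14573.

[10] D. Bosch, arXiv:2612.20275.

[11] S. Nishiyama and M. Imaizumi, arXiv:2602.06320.

[12] Z. Fan and L. Wang, *High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models*, arXiv:2601.21093.

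[13] M. S. Bartlett, Proc. R. Soc. Edinburgh **53**, 260 (1933); J. W. Silverstein, Ann. Probab. **13**, 1364 (1985); I. Dumitriu and A. Edelman, J. Math. Phys. **43**, 5830 (2002).

[14] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

[15] Y. M. Lu, IEEE Trans. Inf. Theory **67**, 8264 (2021); G. Reeves, arXiv:2508.10782.

[16] G. Yang, *Tensor programs III*, arXiv:2009.10685.

[17] L. Chizat, M. Colombo, X. Fernández-Real and A. Figalli, arXiv:2211.16980.

[18] L.-P. Chaintron, L. Chizat and J. Maass, *Infinite ResNets are Gaussian Mean ODEs*, arXiv:2610.41514.

[19] K. R. Davidson and S. J. Szarek, in *Handbook of the Geometry of Banach Spaces*, Vol. I (North-Holland, 2001), Theorem II.13.

[20] J. Serrin and D. E. Varberg, Amer. Math. Monthly **76**, 514 (1969).
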